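# Offline Policy Learning from Visit Counts: The Price of Losing Temporal Order

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline learning from logs that record how often each state–action pair occurred in each episode, and nothing about order. The environment is a finite Markov decision process with $S$ states and $A$ actions. Episodes have geometric length with mean $H$ and come from one unknown stationary policy. Mean visitation frequencies are known to leave imitation targets ambiguous. We show that, under full support, the mean and covariance of the counts determine every achievable occupancy. Our main result concerns task return. Given $n$ count vectors, their episode rewards, and a coverage level $C$, one convex program finds a policy whose normalized return is at most $\widetilde O(\sqrt{HSAC/n})$ below that of any policy with $\chi^2$ coverage at most $C$. A lower bound matches this rate up to logarithms for $H,A\ge2$, $S\ge3$ and $C\ge12$. For bounded $A$, an unordered episode therefore has the minimax value of one linked transition, up to logarithms. Finally, losing order makes evaluation harder than optimization. In a two-state family, evaluating a given policy requires $\Omega(H^2/\varepsilon^2)$ episodes, while $\widetilde O(H/\varepsilon^2)$ suffice to find an $\varepsilon$-optimal policy.

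## 1 Introduction

Offline imitation and reinforcement learning methods usually enforce the dynamics through linked transitions $(s,a,s')$. Anonymous (2027) asked what can be determined when the links are missing and only the occupancies of a few behavior sources remain. Under their positivity and underspanning conditions, a regularized target is identified only when it is a signed affine combination of those occupancies. Otherwise its ambiguity persists at every sample size. Their analysis uses one state–action draw per rollout and gives no guarantee on task return.

This leaves a broader question: are links needed to learn a good policy, and what does their absence cost? Suppose a robot reports, after each run, a tally of the rooms it entered and the doors it tried. The tally contains no successor observations or time stamps. It does vary between runs, partly because the robot randomizes its actions. Each run thus resembles a noisy observation of a slightly different source.

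We show that signed combinations of these tallies recover everything the dynamics permit. The statistical problem is harder. A signed combination satisfies the flow equations only approximately, and its error depends on how sharply the learned policy's value varies along the hidden transitions. This obstacle is real, since it forces a quadratic horizon dependence for evaluation. For optimization we remove it by giving each episode extra positive weight in proportion to the noise it contributes. Our contributions are:

- **Identification.** Two moments of the counts of one full-support source determine the whole occupancy polytope, even if each record pools a fixed number of episodes.
- **Optimal learning.** We determine the minimax suboptimality from per-episode counts in $H,S,A,C$ and $n$, up to logarithms, and attain it by convex programming.
- **Evaluation versus optimization.** We give a family in which evaluating one known policy needs nearly $H$ times as many episodes as learning a near-optimal one.

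## 2 Related Work

The closest work is Anonymous (2027), from which we take the unlinked-data question, signed combinations, and perturbations of the dynamics that preserve source occupancies. Banijamali et al. (2019) also optimize over combinations of given occupancies. Markov chains have been estimated from unordered paths (Rabbat et al., 2008) and from time-indexed aggregates (Bernstein & Sheldon, 2016). Those works do not treat control.

With independent linked transitions, Li et al. (2024) show that $\widetilde\Theta(HSC^\star/\varepsilon^2)$ samples are necessary and sufficient for normalized accuracy $\varepsilon$. Here $C^\star$ bounds the occupancy ratio of a deterministic optimal policy. Ren & Xie (2026) determine the cost of aggregating rewards over an episode, with the trajectory still observed. We aggregate the trajectory as well.

Our identification formula combines the performance difference lemma (Kakade & Langford, 2002) with the likelihood-ratio gradient (Williams, 1992). Centered actions serve as instruments in g-estimation (Robins, 2004), and Pan & Schölkopf (2024) split returns into action and transition noise. Regularized occupancy optimization under single-policy coverage appears in Zhan et al. (2022). Our variance accounting is related to that of Azar et al. (2013). The new elements are the padded estimator, its analysis, and the two lower bounds for counts.

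## 3 Preliminaries

**MDP representation.** The MDP has kernel $P$, initial law $\mu$, discount $\gamma\in(0,1)$ and deterministic reward $r\in[0,1]^E$, where $E=SA$. Put $H=1/(1-\gamma)$ and write $e=(s,a)$. After each action the episode continues under $P$ with probability $\gamma$. Otherwise it ends in a terminal state $\dagger$.

A stationary policy $\pi$ has normalized discounted occupancy $\rho^\pi$ and return $J(\pi)=\langle\rho^\pi,r\rangle$. Its *flow* $x^\pi=H\rho^\pi$ is its vector of expected visit counts. For any vector on pairs, write $x(s)=\sum_a x(s,a)$.

For a function $v$ on states, set $v(\dagger)=0$ and define
$$g_v(e)=\mathbb E[v(s)-v(s')\mid e],\qquad \Gamma_v(e)=\mathbb E[(v(s')-v(s))^2\mid e],$$
where $s'$ may be $\dagger$. The Bellman-flow equations say that $x\ge0$ is a flow exactly when $\langle x,g_v\rangle=\langle\mu,v\rangle$ for all $v$. Expanding a square gives
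$$g_{v^2}=2v\,g_v-\Gamma_v.\tag{1}$$

**Count data.** An unknown stationary source policy $\beta$ generates $n$ independent episodes. We observe their count vectors $N_i\in\mathbb N^E$. For return optimization we also need $R_i=\langle N_i,r\rangle/H$, which may be logged or computed from a known score $r$. The $\chi^2$ coverage of $\pi$ is
$$C(\pi)=\sum_e\frac{\rho^\pi(e)^2}{\rho^\beta(e)}\le\max_e\frac{\rho^\pi(e)}{\rho^\beta(e)}.$$
Throughout, $0/0=0$.

## 4 From Episode Counts to a Policy

**Signed episode weights.** For one episode and $w\in\mathbb R^E$, define
$$U(s,a)=N(s,a)-N(s)\beta(a\mid s),\qquad Z(w)=1+\langle U,w\rangle .$$
The vector $U$ measures how far the episode's actions departed from the source's average choices. Neither quantity depends on order.

**Empirical weights.** Fix $C\ge1$ and $\alpha\in(0,1/2]$. With $c_0$ a sufficiently large absolute constant, put
$$L=c_0\log(nHE/\alpha),\qquad \varepsilon_n=\sqrt{HEC/n},\qquad B=HC/\varepsilon_n=n\varepsilon_n/E .$$
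Let $T=\sum_iN_i$. The number $\ell_i=A\sum_sN_i(s)/T(s)$ measures how much of episode $i$ lies in rarely logged states. Let $I=\{i:\ell_i\le1/2\}$. Since $\sum_i\ell_i\le E$, at most $2E$ episodes lie outside $I$. Set $W_i=0$ for those episodes. For $i\in I$, set
$$W_i(w)=1+\sum_e\Big(N_i(e)-N_i(s)\frac{T(e)}{T(s)}\Big)w(e),$$
$$Q_i(w)=1+\sum_e\Big(N_i(e)+N_i(s)\frac{T(e)+1}{T(s)}\Big)w(e)^2 .$$
Thus $W_i$ estimates $Z_i$, and $Q_i$ measures its variability.

**Procedure 1: Padded episode reweighting.**

1. Over $w\in[-B,B]^E$ and $q\in[0,1]^n$, maximize $\frac1n\sum_i(W_iR_i-L^{12}Bq_i)$ subject to
$$q_i\ge (W_i^2+Q_i)/B^2+\ell_i\ \ (i\in I),\qquad q_i=1\ \ (i\notin I),\tag{2}$$
$$\sum_i(W_i+L^5Bq_i)N_i\ge0,\qquad \Big|\sum_iW_i-n\Big|\le L^5B\sum_iq_i.\tag{3}$$
2. Form $\hat x=\frac1n\sum_i(W_i+2L^5Bq_i)N_i$.
3. Return $\hat\pi(a\mid s)=\hat x(s,a)/\hat x(s)$. Act arbitrarily where $\hat x(s)=0$, or if the program is infeasible.

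This is a second-order cone program in $n+E$ variables. We call $q$ the *padding*. It is doubled in step 2, which guarantees
$$\hat x\ \ge\ \frac{L^5B}{n}\sum_iq_iN_i.\tag{4}$$

## 5 Theoretical Analysis

We ask what counts identify, how many are needed to act well, and whether acting well requires accurate evaluation.

### 5.1 What Do the Counts Determine?

**Theorem 5.1 (One source determines every occupancy).** *Suppose $\rho^\beta>0$, and let $M=\mathbb E[NU^\top]$. The set of all flows is $(x^\beta+\operatorname{range}M)\cap\mathbb R_+^E$. For every flow $x$,*
$$x=\mathbb E[Z(w)N]\qquad\text{with }w=x/x^\beta.\tag{5}$$

The mean of $N$ determines $\beta$, and $U$ is a mean-zero linear function of $N$. Hence the mean and covariance of $N$ determine $M$. Summing $k$ independent episodes multiplies both moments by $k$ and leaves the range of $M$ unchanged.

For two sources $\rho^\pm$, a fixed mixture $\rho^b$ and $\eta>0$, Anonymous (2027) defines the *target* as the occupancy maximizing $\langle\rho,f\rangle-\eta^{-1}D_{\rm KL}(\rho\|\rho^b)$. The score $f$ is either the joint score $\log(\rho^+/\rho^-)$ or the conditional score $\log(\pi^+/\pi^-)$.

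**Corollary 5.2 (No ambiguity floor).** *Fix an MDP, two strictly positive sources, $\eta>0$ and $k\ge1$. Observe $n$ independent records per source, each summing the counts of $k$ episodes. Both targets are identified and can be estimated with $L_1$ error $O_{\Pr}(n^{-1/2})$.*

This is consistent with the impossibility result of Anonymous (2027), whose independent draws carry only the mean.

### 5.2 How Many Episodes Are Needed to Act Well?

**Theorem 5.3 (Learning from counts).** *For every finite MDP and stationary source, with probability at least $1-\alpha$, Procedure 1 satisfies*
$$J(\hat\pi)\ \ge\ \max_{\pi:\,C(\pi)\le C}J(\pi)-L^{16}\sqrt{\frac{HSAC}{n}} .$$

The theorem needs no mixing condition, full support, or minimum sample size. Any feasible point within $\varepsilon_n$ of the optimal objective has the same guarantee. We have not optimized the power of $L$.

**Theorem 5.4 (Matching lower bound).** *Let $H,A\ge2$, $S\ge3$, $C\ge12$ and $n\ge1$. There is a family of MDPs sharing $\mu,r,\beta$ and a strictly positive $\rho^\beta$, each with an optimal policy satisfying $\rho^{\pi^\star}\le C\rho^\beta$, with the following property. Every rule that maps $n$ count vectors to a stationary policy has, on some member,*
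$$\mathbb E[J(\pi^\star)-J(\hat\pi)]\ \ge\ \frac{c}{\log A}\min\Big\{1,\sqrt{\frac{HSAC}{n\log H}}\Big\},$$
*where $c>0$ is absolute. For $A=2$, the policy $\pi^\star$ is deterministic.*

The minimax number of episodes is therefore $\widetilde\Theta(HSAC/\varepsilon^2)$ for small $\varepsilon$. For bounded $A$, this equals the number of linked transitions in Li et al. (2024), up to logarithms. An episode has $H$ steps on average, so losing order costs one factor of $H$ in logged steps.

### 5.3 Why Evaluation Is Harder Than Optimization

**Theorem 5.5 (Evaluation lower bound).** *For every $H\ge2$, there are a policy $\pi$ and a family of two-state, two-action MDPs sharing $\mu,r,\beta$ and $\rho^\beta\ge1/14$ with the following property. Every estimator based on $n$ count vectors has, on some member,*
$$\mathbb E|\hat J-J(\pi)|\ge c\min\{1,H/\sqrt n\}.$$

Every policy in this family has coverage at most 14, so Theorem 5.3 learns a near-optimal policy with error $\widetilde O(\sqrt{H/n})$. An argument that accurately evaluates all covered policies therefore cannot prove Theorem 5.3.

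Our proof instead tests the flow equations against a convex function of the learned policy's remaining loss. By (1), convexity produces a negative variance term. By (4), that term is large enough to cancel the sampling noise.

## 6 Conclusion

Linked transitions are not needed for offline policy learning in finite MDPs when counts are kept by episode. Their absence costs one horizon factor for optimization and can cost more for evaluation. Our results assume a stationary Markov source and geometric episode lengths. Sharp finite-sample rates for pooled records, and a matching upper bound for evaluation, remain open.

## References

Anonymous. Target identification in offline imitation learning: The effect of state conditioning. Submitted to ICLR, 2027.

M. G. Azar, R. Munos, and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.

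E. Banijamali, Y. Abbasi-Yadkori, M. Ghavamzadeh, and N. Vlassis. Optimizing over a restricted policy class in MDPs. *AISTATS*, 2019.

B. Bercu and A. Touati. Exponential inequalities for self-normalized martingales with applications. *Annals of Applied Probability*, 2008.

G. Bernstein and D. Sheldon. Consistently estimating Markov chains with noisy aggregate data. *AISTATS*, 2016.

S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

G. Li, L. Shi, Y. Chen, Y. Chi, and Y. Wei. Settling the sample complexity of model-based offline reinforcement learning. *Annals of Statistics*, 2024.

H.-R. Pan and B. Schölkopf. Skill or luck? Return decomposition via advantage functions. *ICLR*, 2024.

M. Rabbat, M. Figueiredo, and R. Nowak. Network inference from co-occurrences. *IEEE Transactions on Information Theory*, 2008.

X. Ren and T. Xie. When does trajectory-level supervision permit efficient offline reinforcement learning? arXiv:2606.18531, 2026.

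J. M. Robins. Optimal structural nested models for optimal sequential decisions. *Proceedings of the Second Seattle Symposium in Biostatistics*, 2004.

R. J. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 1992.

W. Zhan, B. Huang, A. Huang, N. Jiang, and J. D. Lee. Offline reinforcement learning with realizability and single-policy concentrability. *COLT*, 2022.

# Appendix

**Appendix roadmap.** Appendix A proves identification, Appendix B the learning guarantee, and Appendix C the lower bounds. The symbols $\lesssim$, $O(\cdot)$ and $c$ involve absolute constants only.

## A Proofs of Identification

**Two orthogonal martingales.** Reveal an episode in the order $s_0,a_0,s_1,a_1,\dots$. Then $Z(w)$ is the final value of a martingale that starts at 1. It moves only when an action is revealed, by $w(e_t)-\sum_a\beta(a\mid s_t)w(s_t,a)$. By telescoping,
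$$m(v):=\langle N,g_v\rangle-\langle\mu,v\rangle=v(s_0)-\langle\mu,v\rangle+\sum_t\big(v(s_{t+1})-\mathbb E[v(s_{t+1})\mid e_t]\big).$$
This is the final value of a martingale that starts at 0 and moves only when a state is revealed. The two never move together, so their product is a martingale. Bounded increments and geometric length give all moments. In particular, $\mathbb E[Z(w)m(v)]=0$.

**Proof of Theorem 5.1.** We have $\mathbb E[Z(w)N]=x^\beta+Mw$. Its inner product with $g_v$ is $\mathbb E[Z(\langle\mu,v\rangle+m(v))]=\langle\mu,v\rangle$. It is therefore a flow whenever it is nonnegative.

Conversely, let $x$ be a flow, $w=x/x^\beta$ and $f\in\mathbb R^E$. Let $v(s)$ be the expectation of $\langle N,f\rangle$ under $\beta$ from state $s$. Then $u=f-g_v$ has zero $\beta$-average at every state, so
$$\langle N,f\rangle=\langle\mu,v\rangle+m(v)+\langle U,u\rangle .$$
Summing the conditional covariances of the action increments gives $\mathbb E[Z\langle U,u\rangle]=\sum_ex^\beta(e)w(e)u(e)=\langle x,u\rangle$. Hence $\mathbb E[Z\langle N,f\rangle]=\langle x,g_v\rangle+\langle x,u\rangle=\langle x,f\rangle$, which proves (5). □

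**Proof of Corollary 5.2.** Form $M$ from the positive source. Since $\rho^+>0$, the flows span an affine space of dimension $E-S$, so $M$ has rank $E-S$. Its columns at each state sum to zero. Deleting one column per state gives a matrix $M_0$ of full column rank with the same range.

The target is $p=\rho^++M_0t$, where $t$ minimizes $\sum_e\big(p\log\frac{p}{\rho^b\exp(\eta f)}-p\big)(e)$. The minimizer has $p>0$, because $p\log p$ has slope $-\infty$ at zero. The Hessian $M_0^\top\operatorname{diag}(1/p)M_0$ is positive definite. By the implicit function theorem, $p$ is locally a smooth function of the first two moments of the records. The delta method applies to its plug-in estimate. □

## B Proof of the Learning Guarantee

**Proof strategy.** We first bound the flow residual of every feasible solution by a padding-weighted variance. We then construct a good feasible solution from a regularized population problem. Its dual certificate converts the residual bound into a return guarantee.

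**Conventions.** We may assume $L^{16}\varepsilon_n\le1$. Then $L^{16}\le B\le n$ and $n/B^2\le E$.

Pairs with $\rho^\beta(e)=0$ do not enter $W_i$ and are not visited by policies of finite coverage. The remaining pairs form a closed sub-MDP, to which we restrict all flows and value functions. The policy $\hat\pi$ can leave it only where $\hat x(s)=0$. At those states we use only that its normalized value lies in $[0,1]$.

"With high probability" (w.h.p.) means with failure probability $O((nHE)^{O(1)}e^{-cL})$. For large $c_0$, all such events below hold together with probability $1-\alpha$, and $L$ exceeds any required absolute constant.

W.h.p. every episode has length at most $HL$. On that event, the statistics in our uniform bounds are $(nHL)^{O(1)}$-Lipschitz in the parameters $w\in[-B,B]^E$, $v\in[-2,2]^S$ and $h\in[0,2]^S$. A net of mesh $e^{-L}$ has at most $e^{6EL}$ points. Thus a fixed-parameter bound with additive term $EL$ and failure probability $O(e^{-7EL})$ holds w.h.p. for all parameters. We call this the *net argument*.

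### B.1 Concentration tools

Define
$$V(v)=4+\langle N,\Gamma_v\rangle,\qquad Q^\beta(w)=1+\sum_e\big(N(e)+N(s)\beta(a\mid s)\big)w(e)^2 .$$
Write $\langle X\rangle$ and $[X]$ for the predictable and realized quadratic variations of a martingale. Then $\langle m\rangle\le V$ and $[Z]+\langle Z\rangle\le3Q^\beta$.

For a martingale starting at zero we use two standard supermartingales:

- $\exp(bX_t-b^2\langle X\rangle_t)$, when increments are bounded by 4 and $|b|\le1/4$.
- $\exp\big(bX_t-\tfrac{b^2}2([X]_t+\langle X\rangle_t)\big)$, for any square-integrable $X$ and real $b$ (Bercu & Touati, 2008).

Apply Ville's inequality to them over $O(L)$ signed dyadic values of $b$. Then select $|b|\asymp V^{-1/2}$ for $m$ and $|b|\asymp(L/Q^\beta)^{1/2}$ for $Z-1$. For fixed $w,v$ and one episode, this gives
$$\sup_tm_t^2\lesssim L^2V,\qquad \sup_tZ_t^2\lesssim LQ^\beta\tag{6}$$
except with probability $O(e^{-cL})$.

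**Lemma B.1.** *Let $(X,V)$ be either $(m(v),V(v))$ or $(\langle U,h\xi\rangle,4Q^\beta(\xi))$. Here $\xi\in[-1,1]^E$ is fixed and has zero $\beta$-average at each state. W.h.p., for each parameter $v$ or $h$ there are $o_i\ge0$ with $\sum_io_i\lesssim EL$ and*
$$b|X_i|\lesssim b^2V_i+L+o_i\qquad\text{for all }i\text{ and all }b\in[0,1].$$

*Proof.* Put $o=\max_{2\le j\le L}(2^{-j}|X|-4^{-j}V-L)_+$. The first supermartingale gives $\mathbb Ee^{o}\le1+2Le^{-L}\le1+1/n$. Markov's inequality and the net argument bound $\sum_io_i$. For $b\ge2^{-\lfloor L\rfloor}$, choose $j$ with $2^{-j}\le b\le4\cdot2^{-j}$. For smaller $b$, the length bound gives $b|X_i|\le1$. □

**Lemma B.2.** *W.h.p., for all $w$ and $i\in I$,*
$$Q_i^\beta\lesssim LQ_i,\qquad Q_i\lesssim Q_i^\beta+L\|w\|_\infty^2,\qquad |W_i-Z_i|\lesssim L\sqrt{\ell_iQ_i}.$$
*Consequently, (2) implies*
$$|W_i|\le B,\qquad |W_i-Z_i|\lesssim LBq_i,\qquad Z_i^2+Q_i^\beta\lesssim L^2B^2q_i.\tag{7}$$

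*Proof.* The successive actions taken at a state are independent draws from $\beta(\cdot\mid s)$. Bernstein's inequality and a union bound over pairs and over at most $nHL$ visits give
$$|T(e)-T(s)\beta(a\mid s)|\lesssim\sqrt{LT(s)\beta(a\mid s)}+L .$$
Hence $T(s)\beta\lesssim T(e)+L$ and $T(e)\lesssim T(s)\beta+L$, which give the first two claims. Also $|T(e)/T(s)-\beta|\lesssim L\sqrt{T(e)+1}/T(s)$. Cauchy–Schwarz gives the third. □

### B.2 The flow residual

Write $\varrho=\frac Bn\sum_iq_i$.

**Lemma B.3.** *W.h.p., every feasible $(w,q)$ and every $v\in[-2,2]^S$ satisfy*
$$|\langle\hat x,g_v\rangle-\langle\mu,v\rangle|\ \lesssim\ \frac Bn\sum_iq_i\langle N_i,\Gamma_v\rangle+L^{11}(\varrho+\varepsilon_n).$$

*Proof.* Put $\theta=1/(BL^4)$, and let $\psi$ clip a real number to $[-1,1]$.

*Clipped products.* Fix $w,v$. Let $Y=Zm$ be the product martingale and put $\delta=\mathbb E\min\{\theta^2\langle Y\rangle,1\}$. Let $\sigma$ be the first $t$ with $\theta^2\langle Y\rangle_{t+1}>1$, or $\infty$ if there is none. This is a stopping time because $\langle Y\rangle$ is predictable. Then
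$$\mathbb EY_\sigma=0,\qquad \theta^2\mathbb EY_\sigma^2\le\delta,\qquad \Pr(\sigma<\infty)\le\delta .$$
Since $|\psi(y)-y|\le y^2$, we get $|\mathbb E\psi(\theta Y)|\le3\delta$ and $\mathbb E\psi(\theta Y)^2\le2\delta$.

Next, $\langle Y\rangle\le\langle Z\rangle\sup m_t^2+\langle m\rangle\sup Z_t^2$. With $F=\min\{\theta^2L^2Q^\beta V,1\}$, (6) gives $\delta\lesssim\mathbb EF+1/n$. Bernstein's inequality bounds $|\sum_i\psi(\theta Y_i)|$ by $O(n\delta+EL)$, and the lower Chernoff bound gives $n\mathbb EF\lesssim\sum_iF_i+EL$. Each fails with probability $O(e^{-7EL})$. By the net argument, for all $w,v$,
$$\Big|\sum_i\psi(\theta Z_im_i)\Big|\lesssim\sum_iF_i+EL.\tag{8}$$
Episodes outside $I$ contribute at most $2E$ to either sum, so both sums may be restricted to $I$.

*Removing the clipping.* For feasible $(w,q)$ and $i\in I$, (7) gives $b:=L^2\theta|Z_i|\le1$. Lemma B.1 then gives $\theta|Z_im_i|\lesssim L^2\theta^2Z_i^2V_i+1/L+o_i$. As $L$ is large,
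$$|\theta Z_im_i-\psi(\theta Z_im_i)|=(\theta|Z_im_i|-1)_+\lesssim L^2\theta^2Z_i^2V_i+o_i .$$
Combining this with (7) and (8) and dividing by $\theta$,
$$\Big|\sum_{i\in I}Z_im_i\Big|\lesssim B\sum_iq_iV_i+BEL^5.\tag{9}$$

*The actual weights.* The weight $a_i=W_i+2L^5Bq_i$ differs from $Z_i\mathbf 1\{i\in I\}$ by $O(L^5Bq_i)$. Lemma B.1 with $b=L^{-5}$ gives $L^5|m_i|\lesssim V_i+L^{10}(L+o_i)$. Since $q_i\le1$, (9) yields
$$\Big|\sum_ia_im_i\Big|\lesssim B\sum_iq_iV_i+L^{11}B\Big(\sum_iq_i+E\Big).$$
Finally,
$$\langle\hat x,g_v\rangle-\langle\mu,v\rangle=\frac1n\sum_ia_im_i+\Big(\frac1n\sum_ia_i-1\Big)\langle\mu,v\rangle .$$
The last term is $O(L^5\varrho)$ by (3), and $BE/n=\varepsilon_n$. □

### B.3 A good feasible solution

For a flow $x$, put
$$w_x(e)=\frac{x(e)}{x^\beta(e)}-\frac{x(s)}{x^\beta(s)},\qquad \Omega(x)=\sum_ex^\beta(e)w_x(e)^2=\sum_e\frac{x(e)^2}{x^\beta(e)}-\sum_s\frac{x(s)^2}{x^\beta(s)} .$$
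Let $\kappa=L^{15}/B$. Let $x^*$ maximize $\langle x,r\rangle/H-\kappa\Omega(x)$ over flows, with maximum value $J_\kappa$. Since $\Omega(x^\pi)\le HC(\pi)$,
$$J_\kappa\ge\max_{C(\pi)\le C}J(\pi)-L^{15}\varepsilon_n.\tag{10}$$
Write $w^*=w_{x^*}$, $\Omega^*=\Omega(x^*)$ and $\xi=2\kappa w^*$. The vector $\xi$ has zero $\beta$-average at each state. Since $U$ is orthogonal to functions of the state, (5) gives $\mathbb E[Z(w^*)N]=x^*$.

**Lemma B.4.** *There are $v^*\in[0,1]^S$ and $\Delta\ge0$ with*
$$g_{v^*}=r/H-\xi+\Delta,\qquad \langle\mu,v^*\rangle=J_\kappa-\kappa\Omega^*.$$
*Moreover $|\xi|\le1$, and an episode satisfies $\langle N,\Gamma_{v^*}\rangle+Q^\beta(\xi)\lesssim L$ except with probability $O(e^{-cL})$.*

*Proof.* We have $\xi=\kappa\nabla\Omega(x^*)$, so $x^*$ is an optimal flow for the linear reward $r/H-\xi$. Let $v^*$ be the optimal total value for that reward, and let $\Delta$ be its Bellman gap. Then $\Delta=0$ wherever $x^*>0$. Both identities follow, using $\langle x^*,\xi\rangle=2\kappa\Omega^*$.

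The $\beta$-average of $g_{v^*}$ is nonnegative at every state, so $v^*\ge0$. Every state has an action with $\Delta=0$ and $\xi\ge0$. If $x^*(s)>0$, take an action maximizing $w^*(s,\cdot)$. Otherwise $\xi(s,\cdot)=0$, and any greedy action works. Thus $\max v^*\le1/H+\gamma\max v^*$, which gives $v^*\le1$.

Where $x^*(e)>0$ we have $\xi=r/H-g_{v^*}$. Elsewhere $r/H-g_{v^*}\le\xi\le0$. Hence $|\xi|\le|r/H-g_{v^*}|\le1$ and $\xi^2\le2/H^2+2\Gamma_{v^*}$.

Run $\beta$ from any state $s$. By (1), the sign of the $\beta$-average of $g_{v^*}$, and $v^*\le1$,
$$\mathbb E_s\langle N,\Gamma_{v^*}\rangle=2\mathbb E_s\langle N,v^*g_{v^*}\rangle-v^*(s)^2\le2\mathbb E_s\langle N,g_{v^*}\rangle\le2 .$$
So the additive functional $\langle N,\Gamma_{v^*}\rangle+Q^\beta(\xi)-1$ has increments in $[0,3]$ and expectation at most 14 from every state. By Markov's inequality and the strong Markov property (Khasminskii's argument), it exceeds $31j$ with probability at most $2^{-j}$. □

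**Lemma B.5.** *W.h.p., the program is feasible and its value is at least $J_\kappa-O(L^{15}\varepsilon_n)$.*

*Proof.* Take $w=w^*$, so $\|w\|_\infty\le B/L^{15}$. Lemma B.4 gives $Q_i^\beta\lesssim B^2/L^{29}$, and then (6) gives $|Z_i|\le B$ for every $i$. For $i\in I$, Lemma B.2 and (6) give $Q_i\lesssim B^2/L^{29}$ and $W_i^2\lesssim L^2Q_i$. The lower bound on $q_i$ in (2) is therefore at most 1.

*Choice of padding.* For each pair $e$, mark the $\lceil L\rceil$ episodes with the largest $N_i(e)$. Set $q_i=1$ on marked episodes and outside $I$. Elsewhere take equality in (2). Now
$$\sum_{i\in I}Q_i\le n+\sum_e(2T(e)+1)w^*(e)^2\lesssim n+n\Omega^*+(L+E)B^2,$$
by the Chernoff bound for $\min\{\langle N_i,(w^*)^2\rangle/B^2,1\}$, whose truncation is inactive. Therefore
$$1\le\sum_iq_i\lesssim L^2n\Omega^*/B^2+EL^3.\tag{11}$$

*A scalar estimate.* Let $G\ge0$ be an episode statistic with $\Pr(G>\lambda u)\lesssim e^{-u}$ for all $u\ge0$. Set
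$$y=\frac{ZG\,\mathbf 1\{|Z|\le B,\ G\le\lambda L\}}{2B\lambda L}\in[-\tfrac12,\tfrac12].$$
The inequality $e^{\pm y-y^2}\le1\pm y$ gives $|\sum_iy_i-n\mathbb Ey|\le\sum_iy_i^2+L$ w.h.p. The truncation is inactive w.h.p. It changes $\mathbb E[ZG]$ by at most $B\lambda/n$, by Cauchy–Schwarz and $\mathbb E(ZG)^2\lesssim(BH\lambda)^2$. Thus
$$\Big|\sum_iZ_iG_i-n\mathbb E[ZG]\Big|\lesssim\frac1B\sum_iZ_i^2G_i+B\lambda L^2 .$$
The bounds on $Z_i^2$ and $|W_i-Z_i|$ in (7) also hold outside $I$, where $q_i=1$ and $|Z_i|\le B$. We obtain
$$\Big|\sum_iW_iG_i-n\mathbb E[ZG]\Big|\lesssim L^2B\Big(\sum_iq_iG_i+\lambda\Big).\tag{12}$$

*Constraints.* Taking $G=\lambda=1$ gives the second constraint in (3). For the first, fix $e$ and take $G=N(e)$. Given $G\ge1$, the Markov property makes $G$ geometric. Let $\lambda$ be its conditional mean.

If fewer than $L$ episodes visit $e$, they are all marked, and each has $W_i+L^5Bq_i\ge0$. Otherwise, each visiting episode independently has $G_i\ge\lambda/2$ with probability at least $1/2$. W.h.p. a marked episode does, so $\sum_iq_iG_i\ge\lambda/2$. Since $\mathbb E[ZG]=x^*(e)\ge0$, (12) gives the constraint at $e$.

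*Objective.* Take $G=R$ and $\lambda=1$, and use $R_i\le L$. By (11) and (12), the objective is at least
$$\frac{\langle x^*,r\rangle}H-\frac{2L^{12}B}n\sum_iq_i\ \ge\ \frac{\langle x^*,r\rangle}H-\kappa\Omega^*-O(L^{15}\varepsilon_n).\qquad□$$

### B.4 From the residual to the return

**Proof of Theorem 5.3.** Let $\hat v\in[0,1]^S$ be the total value of $\hat\pi$ for the reward $r/H$, so $J(\hat\pi)=\langle\mu,\hat v\rangle$. Put
$$D=v^*-\hat v\in[-1,1]^S,\qquad \zeta=L^{-4},\qquad \varphi=D+\zeta D^2/2 .$$
By (1), $g_\varphi=(1+\zeta D)g_D-\frac\zeta2\Gamma_D$. Also $\Gamma_\varphi\le4\Gamma_D$. Apply Lemma B.3 to $\varphi$ and use (4):
$$\langle\mu,D\rangle\le\langle\mu,\varphi\rangle\le\langle\hat x,(1+\zeta D)g_D\rangle-\Big(\frac\zeta2-O(L^{-5})\Big)\langle\hat x,\Gamma_D\rangle+O\big(L^{11}(\varrho+\varepsilon_n)\big).$$
The variance term is nonpositive and can be dropped.

We have $g_D=\Delta-\xi+(r/H-g_{\hat v})$. The last bracket has zero $\hat x$-weighted sum at every state, by the Bellman equation of $\hat\pi$. Put $h=1-D\in[0,2]^S$. Since $\Delta\ge0$,
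$$\langle\mu,D\rangle\le(1+\zeta)\langle\hat x,\Delta-\xi\rangle+\zeta\langle\hat x,h\xi\rangle+O\big(L^{11}(\varrho+\varepsilon_n)\big).\tag{13}$$

*First term.* Lemmas B.3 and B.4 give $\langle\hat x,g_{v^*}\rangle\le J_\kappa-\kappa\Omega^*+O(L^{11}(\varrho+\varepsilon_n))$. Lemma B.5 and $R_i\ge0$ give $\langle\hat x,r\rangle/H\ge J_\kappa+L^{12}\varrho-O(L^{15}\varepsilon_n)$. Subtracting,
$$\langle\hat x,\Delta-\xi\rangle\le-\kappa\Omega^*-L^{12}\varrho+O(L^{11}\varrho+L^{15}\varepsilon_n).\tag{14}$$

*Second term.* Let $X_i=\langle N_i,h\xi\rangle=\langle U_i,h\xi\rangle$. By Lemma B.1 with $b=1$ and Lemma B.4, there is an absolute constant $c_1$ such that
$$|X_i|\le\bar X_i+c_1o_i,\qquad \bar X_i:=\min\{|X_i|,c_1L\}.$$
For fixed $h$, we have $\mathbb EX^2\le16\kappa^2\Omega^*$. The Chernoff bound and the net argument give $\sum_i\bar X_i^2\lesssim n\kappa^2\Omega^*+EL^3$ for all $h$.

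Use $|W_i|\bar X_i\le c_2\bar X_i^2/\kappa+\kappa W_i^2/(4c_2)$ with $c_2$ a small absolute constant. Since $\frac1n\sum_iW_i^2\le B\varrho$ and $|W_i|\le B$,
$$\frac1n\sum_i|W_iX_i|\le\kappa\Omega^*+O(L^{15}\varrho+L\varepsilon_n).$$
The padding contributes $\frac{2L^5B}n\sum_iq_i|X_i|\lesssim L^6(\varrho+\varepsilon_n)$. Hence
$$\langle\hat x,h\xi\rangle\le\kappa\Omega^*+O(L^{15}\varrho+L^6\varepsilon_n).\tag{15}$$

*Conclusion.* Substituting (14) and (15) into (13),
$$\langle\mu,D\rangle\le-\kappa\Omega^*-L^{12}\varrho+O(L^{11}\varrho+L^{15}\varepsilon_n)\le-\kappa\Omega^*+O(L^{15}\varepsilon_n).$$
Therefore $J(\hat\pi)=\langle\mu,v^*\rangle-\langle\mu,D\rangle\ge J_\kappa-O(L^{15}\varepsilon_n)$. Now apply (10) and absorb the constant into $L$. □

## C Proofs of the Lower Bounds

**Proof strategy.** Both families change the effects of actions while preserving the source's state chain. In the first, counts hide which action caused a failure. In the second, frequent moves under one action hide rare moves under the other.

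### C.1 Proof of Theorem 5.4

**The family.** There is a start state, an absorbing failure state, and $S-2$ working states. The reward is 1 at working states and 0 elsewhere. At the start, one action enters a uniform working state and the others fail. The source enters with probability $6/C$ and is otherwise uniform.

At each working state, group the actions into $\lfloor A/2\rfloor$ pairs. Give each pair $j$ a sign $\sigma_j$. Set $\vartheta=\sigma_j$ on its first action, $\vartheta=-\sigma_j$ on its second, and $\vartheta=0$ on any leftover action. Under $P$, a working pair $e$ fails with probability $(1-\delta\vartheta(e))/H$, where $\delta\le1/4$. Otherwise it moves to a uniform working state. Since $\vartheta$ averages to zero, $\rho^\beta$ does not depend on $\sigma$.

Suppose a policy enters with probability $u$, and let $\bar\vartheta$ be its mean of $\vartheta$ at a uniform working state. Its return is $u\gamma/(1+\gamma(1-\delta\bar\vartheta))$. Its suboptimality is therefore at least $c\delta(1-\bar\vartheta)$.

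Let $\pi^\star$ enter, play uniformly on $\{\vartheta=1\}$, and play uniformly on $\lfloor A/2\rfloor$ actions after failure. It is optimal. Its occupancy ratio is $C/6$ at the start, at most $(C/6)\cdot2\cdot3$ at working pairs, and at most $4\cdot3$ after failure.

**Information in one episode.** Condition on the number $k\ge1$ of working steps and on whether they ended by failure or termination. These variables are functions of the counts, and their law does not depend on $\sigma$. The counts at the other two states carry no further information.

The $k$ working pairs are conditionally independent. Relative to the uniform law, the first $k-1$ have density $1+\delta'\vartheta$, where $\delta'=\delta/(H-1)$. The last has density $1-\delta''\vartheta$, where $\delta''=\delta$ after failure and $\delta''=0$ after termination. Relative to the uniform multinomial law, their counts thus have density
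$$\prod_e(1+\delta'\vartheta(e))^{N(e)}\ \cdot\ \sum_e\frac{N(e)}k\,\frac{1-\delta''\vartheta(e)}{1+\delta'\vartheta(e)} .$$

Let $d$ be the difference between the two counts in pair $j$. Let $\Xi$ be the log-likelihood ratio of $\sigma$ against $\sigma$ with sign $j$ flipped. The display and conditional independence give
$$|\Xi|\lesssim\delta\,(1/H+1/k)\,|d|,\qquad \mathbb E[d^2\mid k]\lesssim(k+k^2/H^2)/E .$$
The probability of $k$ is $O(e^{-2k/H}/(CH))$, because working continues with probability $\gamma^2$. Put $\lambda=4\log A$. If $\lambda\delta$ is sufficiently small, then $e^{\lambda|\Xi|}\lesssim e^{k/H}$. Summing over $k$,
$$\mathbb E[\Xi^2e^{\lambda|\Xi|}]\lesssim\iota:=\frac{\delta^2\log H}{HEC}.$$
Also $0\le\mathbb E\Xi\lesssim\iota$, since $(p-q)\log(p/q)\le(p+q)\log^2(p/q)$ and the bound holds under both signs.

**Reduction.** The full-data ratio $\Xi_j$ satisfies $\mathbb Ee^{\pm\lambda\Xi_j}\le e^{O(\lambda^2n\iota)}$. Over the pairs at any one state,
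$$\mathbb E\max_j|\Xi_j|\le\frac{\log A}\lambda+O(\lambda n\iota).$$
Choose $\delta=\frac{c'}{\log A}\min\{1,\sqrt{HEC/(n\log H)}\}$ with $c'$ small. The right side is then at most $1/2$.

Draw the signs uniformly. Given the data and all other signs, the mean of $\sigma_j$ has magnitude $\tanh(|\Xi_j|/2)\le|\Xi_j|/2$. Hence $\mathbb E\sum_a\hat\pi(a\mid s)\vartheta(s,a)\le1/4$ at every working state. The average suboptimality is at least a constant times $\delta$. □

### C.2 Proof of Theorem 5.5

**The family.** Start in state 1. The reward is 1 in state 1 and 0 in state 2. The source is uniform on two actions, *stay* and *move*. Under $P$, in state 1 they lead to state 2 with probabilities $p$ and $1/2-p$ respectively, where $p\in[\frac1{4H},\frac1{2H}]$. In state 2, *stay* remains there and *move* returns to state 1.

The source's state chain does not depend on $p$. It gives state 2 occupancy $\gamma/(4-\gamma)\in[1/7,1/3]$, so $\rho^\beta\ge1/14$. Let $\pi$ always choose *stay*. Then $J(\pi)=1/(1+\gamma Hp)$ and $|dJ/dp|\ge2H/9$. We show that one count vector has Fisher information $O(1)$ about $p$.

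**Conditional information.** Reveal the ordered state path and the final action, whose joint law does not depend on $p$. Suppose the path has $k_1$ transitions $1\to2$ and $k_2$ transitions $1\to1$, and put $k=k_1+k_2$. The only remaining datum is the number of these transitions that used *stay*. Its law is
$$\operatorname{Bin}(k_1,u_1)*\operatorname{Bin}(k_2,u_2),\qquad u_1=2p\le\tfrac12,\quad u_2=\tfrac23(1-p)\in[\tfrac12,\tfrac23].$$
Revealing all actions shows that its information is always $O(kH)$.

Suppose now that $1\le k_1\le k/2$. With $y=z-1$, the generating function is $(1+u_1y)^{k_1}(1+u_2y)^{k_2}$. Its derivative in $p$ is
$$(1+u_1y)^{k_1-1}\big[ay(1+u_2y)^{k_2}+by^2(1+u_2y)^{k_2-1}\big],$$
where $a=2k_1-\frac23k_2$ and $b=\frac23k_2(u_2-u_1)$. Convolving a law $f$ and its derivative $f'$ with the same probability law cannot increase $\sum f'^2/f$. We may therefore drop the common factor $(1+u_1y)^{k_1-1}$.

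Let $X_0,\dots,X_{k_2}$ be independent Bernoulli$(u_2)$ variables with average $\bar X$. Put $\chi_j=(X_j-u_2)/(u_2(1-u_2))$, so that $\mathbb E[\chi_jz^{X_j}]=y$. Relative to the law of $\sum_jX_j$, the remaining law and derivative have densities
$$\bar X\frac{u_1}{u_2}+(1-\bar X)\frac{1-u_1}{1-u_2}\qquad\text{and}\qquad\mathbb E[a\chi_0+b\chi_0\chi_1\mid\bar X].$$
The first is at least $\max\{u_1,1-\bar X\}$. The second is $O(k)$ in magnitude. By exchangeability, we may replace $\chi_0$ and $\chi_0\chi_1$ by their averages over indices and over pairs of distinct indices. Orthogonality then bounds its second moment by $O(a^2/k+1)$. Since $\Pr(\bar X>3/4)\le e^{-ck}$, the conditional information is
$$O\big(a^2/k+1+Hk^2e^{-ck}\big).$$

**Averaging.** From either state, the episode ends without another nonterminal transition from state 1 with probability at most $3/H$. Hence
$$\Pr(k,k_1)\le\frac3H\,\gamma^k\Pr\{\operatorname{Bin}(k,1/4)=k_1\}.$$
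Under this binomial law, $\mathbb Ea^2=4k/3$, and $1\le k_1\le k/2$ fails with probability $O(e^{-ck})$. The information per episode is therefore at most a constant times
$$\frac1H\sum_{k\ge0}\gamma^k\big(1+Hk^2e^{-ck}\big)\lesssim1 .$$

Consequently, the squared Hellinger distance between the $n$-episode laws at $p$ and $p'$ is $O(n(p-p')^2)$. Take $|p-p'|=c'\min\{1/H,n^{-1/2}\}$ with $c'$ small. The laws then have total variation distance at most $1/2$, while the returns differ by at least $c\min\{1,H/\sqrt n\}$. Le Cam's two-point inequality completes the proof. □
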